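# Structured Dictionaries for Classification: Bayes Consistency for Arbitrary Class Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured dictionary learning rests on the expectation that a hierarchically sparse code uses only atoms of the correct class. Existing guarantees need well separated classes, and they do not show that the hierarchical penalty classifies better than the $l_1$-norm. We remove the separation assumption. For every distribution of labeled data and any fixed admissible parameters, the Hierarchical Lasso code in a growing dictionary of training samples is eventually supported on the Bayes optimal class. On a smooth $m$-dimensional manifold, the excess risk has the minimax order $n^{-2/(m+4)}$, with no tuning and no knowledge of $m$. Consistency fails if either the $l_1$ term or the group term is dropped. For classes with continuous densities, we also determine the global minimizers of collaborative structured dictionary learning in the limit of many atoms. Their atoms follow the class densities raised to the power $(m+2)/(m+4)$, and an explicit calibration makes them Bayes consistent.

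## I. Introduction

A sparse code can serve as a classifier: the signal receives the label of the atoms that represent it. The atoms may be training samples, as in sparse representation-based classification (SRC) [2], or they may be learned. Suo, Dao, Srinivas, Monga and Tran [1] proposed to organize them in groups, one per class, and to penalize both the entries and the groups of the code. They argued that this enforces label consistency implicitly and is superior to $l_1$ regularization. Their analysis covers noiseless disjoint subspaces, under a condition stricter than the corresponding one for the $l_1$-norm. Noise and locality were left open.

Real classes overlap, so no code can always select the true label. The most one can ask is that it select the most probable label. We show that the hierarchical code does so.

### A. Sparse Coding for Classification

Guarantees for $l_1$, group and hierarchical coding require incoherent sub-dictionaries or separated subspaces [3]–[5]. Shen *et al.* [6] prove consistency of SRC beyond the subspace model, under a principal angle condition between classes. It has been debated whether sparsity or collaboration among atoms is responsible for the success of SRC [7]. Block-sparse dictionaries have recently returned as a tool for interpreting neural networks [8]. We know of no earlier proof that one of these coding rules is universally consistent in the sense of Stone [9].

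### B. Locality and Large Dictionaries

Local codes approximate nonlinear functions [10], and a very wide $l_1$ dictionary aligns its atoms with the data [11]. Three works are closest to our argument.

- You *et al.* [12] showed that an elastic net code is supported on two antipodal spherical caps. The first part of Lemma 1 is the analogue for groups.
- Anava and Levy [13] choose nearest neighbor weights by minimizing an $l_2$-norm plus an explicit distance penalty. A similar balance turns out to be hidden in the hierarchical penalty.
- Belkin *et al.* [14] analyze interpolation on a simplex of neighbors, which is only approximately consistent. This is the obstacle that $l_1$ coding meets.

### C. Contributions and Paper Structure

- With sampled atoms, hierarchical coding is universally Bayes consistent. Its codes are local and have exact block structure (Theorem 1).
- It attains the minimax rate for twice differentiable posteriors and adapts to the intrinsic dimension (Theorem 2).
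- For learned atoms, we find the optimal value and the limiting atom distribution, a counterpart of Zador's law for quantizers [15]. Label consistency and Bayes consistency follow (Theorem 3).
- Neither term of the penalty is consistent alone (Theorem 4).

Section II describes the methods. Section III proves the first three theorems, Section IV proves the fourth, and Section V concludes.

### D. Notation

Signals and atoms lie on the unit sphere $\mathbb S\subset\mathbb R^M$, with $M\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for an open ball. A labeled signal is a random pair $(X,Y)\in\mathbb S\times\{1,\dots,C\}$. The law of $X$ is $\mu$, and $\eta_c(x)=\Pr(Y=c\mid X=x)$. A *Bayes class* at $x$ is a maximizer of $\eta_c(x)$.

Changing the sign of a signal or an atom only changes signs in the code. We therefore identify $x$ with $-x$, that is, we take $(X,Y)$ and $(-X,Y)$ to have the same law. Nothing is lost for data in an open hemisphere. Any Euclidean data can be put there by appending a constant coordinate and normalizing.

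## II. Structured Coding and Learning for Classification

### A. Motivation from the Coding Problem

Let $D=[D_1,\dots,D_C]$ have unit columns $d_j$, and let $a_c$ be the block of $a$ that multiplies $D_c$. Fix $\lambda_1>0$ and $0<\lambda_2<1$. The Hierarchical Lasso (HiLasso) [3], used in [1], is

$$\min_a\ \tfrac12\|x-Da\|^2+\lambda_1\sum_{c}\omega_c\|a_c\|+\lambda_2\|a\|_1. \tag{II.1}$$

The weights are $\omega_c=1$ except in Theorem 3. Class $c$ is *active* if $a_c\ne0$.

The following heuristic guides the proofs. Spreading the code over atoms within distance $h$ of $x$ raises the fidelity and $l_1$ terms by about $h^2$. If a class has $L$ atoms there, using them costs about $L^{-1/2}$ in the group term. The locally most frequent class is thus the cheapest. With $L\approx nh^m$, the two costs balance at $h\approx n^{-1/(m+4)}$, which is the optimal bandwidth of kernel estimation.

### B. Sampled and Learned Dictionaries

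A *sampled dictionary* consists of the first $n$ terms of an i.i.d. sequence of labeled signals, grouped by label.

A *learned dictionary* has $C$ groups of $K$ unit atoms. Let $X_c$ hold $N$ independent signals of class $c$. We minimize $\sum_c E_c$ over $D,A_1,\dots,A_C$, where

$$E_c=\frac1N\Big(\tfrac12\|X_c-DA_c\|_F^2+\lambda_2\|A_c\|_{1,1}\Big)+\frac{\lambda_1}{\sqrt N}\sum_{g=1}^C\|A_{c,[g]}\|_F. \tag{II.2}$$

Here $A_{c,[g]}$ contains the rows of $A_c$ in group $g$. Up to scaling, this is the multi-task model of [1] without its row-sparse component, namely equation (II.12) there. Training is *free* if every class may use every group, as in [1]. It is *tied* if class $c$ may use only group $c$.

### C. Classification Approach

A test signal is coded by (II.1). It receives the label $\hat y(x)$ of the block with the largest norm, with ties going to the smallest index. If there are several minimizers, any measurable choice is allowed. When exactly one class is active, the class residual rule of [2] gives the same label.

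## III. Theoretical Analysis

### A. Performance Analysis

**Theorem 1:** *Let $(X,Y)$ have any distribution, and use a sampled dictionary. For $\mu$-almost every $x$, almost surely:*

*(i) for all large $n$, every solution of (II.1) is nonzero and all of its active classes are Bayes classes at $x$;*

*(ii) the number of atoms used tends to infinity, and their largest distance from $\{x,-x\}$ tends to zero.*

*Consequently, the error probability of $\hat y$ given the dictionary converges almost surely to the Bayes risk.*

The proof rests on two properties. The code holds a weighted vote in a cap that contains $x$ well inside it. Averages over such caps recover $\eta_c(x)$, whatever $\mu$ is.

**Local voting property.** Put

$$F_c(\nu)=\sum_{j\in c}\big(|\langle d_j,\nu\rangle|-\lambda_2\big)_+^2 .$$

A vector $\nu$ with $\rho=\|\nu\|>\lambda_2$ has a *center* $z=\nu/\rho$ and a *radius* $h$, defined by $h^2=2(\rho-\lambda_2)/\rho$. For $d\in\mathbb S$ let

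$$k(d)=\Big(1-\frac{\min(\|d-z\|,\|d+z\|)^2}{h^2}\Big)_+,\qquad V_c=\sum_{j\in c}k(d_j)^2 .$$

Since $\langle d,z\rangle=1-\|d-z\|^2/2$, we have

$$(|\langle d,\nu\rangle|-\lambda_2)_+=\tfrac12\rho h^2k(d),\qquad F_c(\nu)=\tfrac14\rho^2h^4V_c. \tag{III.1}$$

Set $\tau=\sqrt{1-\lambda_2}$, $\tau'=(1+\tau)/2$ and $\kappa_0=(1-\tau'^2)^2$. Let $\mathcal N(r)$ count the atoms within distance $r$ of $\{x,-x\}$.

**Lemma 1:** *For any dictionary, let $a$ solve (II.1) and let $\nu=x-Da$. Then $\lambda_2<\rho\le1$, and the following hold.*

*(i) For every class, $V_c/\omega_c^2\le4\lambda_1^2/(\rho^2h^4)$. Equality holds for active classes, and within an active class $|a_j|$ is proportional to $k(d_j)$.*

*(ii) $\|x-z\|\le\tau h$.*

*(iii) If $\mathcal N(r)\ge\epsilon r^{-4}$, then $h\le\Gamma r$, where $\Gamma$ depends only on $\epsilon$, $C$ and the parameters of (II.1). If in addition $r$ is small enough, then $a\ne0$, and each active class uses at least $4\lambda_1^2\omega_c^2h^{-4}$ atoms, all within $2h$ of $\{x,-x\}$.*

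**Proof:** Optimality gives $D_c^\top\nu=\lambda_1\omega_cu_c+\lambda_2s_c$, where $u_c$ and $s_c$ are subgradients of the $l_2$- and $l_1$-norms at $a_c$. Hence

$$(|\langle d_j,\nu\rangle|-\lambda_2)_+\le\lambda_1\omega_c|u_j|,\qquad j\in c.$$

If $a_c\ne0$, then $u_c=a_c/\|a_c\|$ and equality holds for each $j\in c$. Each nonzero $a_j$ has the sign of $\langle d_j,\nu\rangle$. Squaring, summing and using (III.1) gives (i), once we know that $\rho>\lambda_2$.

Let $e=\|x-\nu\|$. Then

$$\langle\nu,x-\nu\rangle=\lambda_1\sum_c\omega_c\|a_c\|+\lambda_2\|a\|_1\ge\lambda_2e,$$

with strict inequality if $a\neq0$. In that case Cauchy–Schwarz gives $\rho>\lambda_2$. If $a=0$, then $\rho=1$.

Expanding $\|x\|^2=1$ gives $1\ge\rho^2+2\lambda_2e+e^2$. So $\rho\le1$ and $e\le1-\lambda_2$. Since $2\langle x,\nu\rangle=1+\rho^2-e^2$,

$$\|x-z\|^2\le\frac{(\rho-\lambda_2)(2-\rho-\lambda_2)}{\rho}\le(1-\lambda_2)h^2,$$

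which is (ii).

By (ii), $k^2\ge\kappa_0$ within distance $(\tau'-\tau)h$ of $\pm x$. Thus

$$\kappa_0\,\mathcal N((\tau'-\tau)h)\le\sum_cV_c=O(h^{-4}).$$

Either $(\tau'-\tau)h<r$, or this inequality gives $\kappa_0\epsilon r^{-4}=O(h^{-4})$. In both cases $h=O(r)$. The zero code has $h^2=2(1-\lambda_2)$, so it is excluded for small $r$. The last claim follows from (i), (ii) and $k\le1$. $\square$

**Averaging property.** For general measures, differentiation over uncentered balls can fail. The margin in Lemma 1(ii) prevents this. The next lemma is a case of Morse's theorem [16], and we include a short proof.

**Lemma 2:** *Let $f$ be bounded and measurable, and let $0<\theta<1$. For $\mu$-almost every $x$, the $\mu$-average of $|f-f(x)|$ over $B(z,r)$ tends to zero as $r\to0$, uniformly over $\|z-x\|<\theta r$.*

**Proof:** Continuous functions are dense in $L^1(\mu)$, so a weak $(1,1)$ maximal inequality suffices. Consider the balls on which the average of $|\phi|$ exceeds $s$. Let $U$ be a compact subset of the union of their cores $B(z,\theta r)$, and cover $U$ by finitely many cores.

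Go through these balls in order of decreasing radius. Keep a ball $B_i$ if its core contains a point $x_i\in U$ outside all balls kept earlier. The kept balls cover $U$.

We bound their overlap at a point, which we take as the origin. For the kept balls containing it, write $x_i=\ell_ie_i$ with $\|e_i\|=1$ and $0\le\ell_i<2r_i$. Suppose that $i$ precedes $j$ and $\|e_i-e_j\|\le(1-\theta)/4$. The point $(\ell_i+(1-\theta)r_i/2)e_j$ is within $(1-\theta)r_i$ of $x_i$, so $B_i$ contains the segment from the origin to it. As $x_j\notin B_i$,

$$\ell_j>\ell_i+(1-\theta)r_i/2.$$

The radii decrease and $\ell_j<2r_j$. Hence at most $1+4/(1-\theta)$ of the directions lie in any set of diameter $(1-\theta)/4$. The overlap is therefore bounded in terms of $M$ and $\theta$, and $\mu(U)=O(\|\phi\|_{L^1(\mu)}/s)$. $\square$

We also use two standard facts.

**(F1)** For $\mu$-almost every $x$, $\liminf_{r\to0}\mu(B(x,r))/r^M>0$ [17].

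**(F2)** Almost surely, uniformly over balls $B$ and classes $c$, the number of sampled atoms of class $c$ in $B$ is

$$n\int_B\eta_c\,d\mu+O\big(\sqrt{n\mu(B)\log n}+\log n\big).$$

This is the Vapnik–Chervonenkis relative deviation bound [18] combined with the Borel–Cantelli lemma.

**Proof of Theorem 1:** Fix $x$ at which (F1) holds and Lemma 2 holds for every $\eta_c$, with some $\theta\in(\tau/\tau',1)$.

**Step 1:** Let $r_n=n^{-1/(M+4)}$. By (F1) and (F2), $\mathcal N(r_n)\ge\epsilon r_n^{-4}$ for some $\epsilon>0$ and all large $n$. Lemma 1(iii) gives $h=O(r_n)$, $a\ne0$ and claim (ii). For an active class, $V_c$ grows at least like a positive power of $n$.

**Step 2:** The identity

$$(1-s^2)_+^2=\int_0^1\mathbf 1\{s<u\}\,4u(1-u^2)\,du$$

writes $k^2$ as an average of the indicators of $B(z,uh)\cup B(-z,uh)$. Put $S=n\int k^2d\mu$. By (F2) and Jensen's inequality,

$$V_c=n\int k^2\eta_c\,d\mu+O\big(\sqrt{S\log n}+\log n\big).$$

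Step 1 now forces $S/\log n\to\infty$, so the error term is $o(S)$.

**Step 3:** In the same average, enlarge each radius $uh$ to $\max(u,\tau')h$. By Lemma 1(ii), Lemma 2 applies to all the enlarged balls around $z$. The balls around $-z$ contribute equally, by symmetry. Since $k^2\ge\kappa_0$ on $B(z,\tau'h)$,

$$\int k^2|\eta_c-\eta_c(x)|\,d\mu\le o(1)\,(1+\kappa_0^{-1})\int k^2d\mu .$$

Thus $V_c/S\to\eta_c(x)$ for every $c$. Active classes maximize $V_c$, which proves (i). The last statement follows from Fubini's theorem and dominated convergence. $\square$

### B. Rate of Convergence

**Theorem 2:** *Let $\mathcal M=-\mathcal M\subset\mathbb S$ be a compact smooth manifold of dimension $m\ge1$ without boundary. Suppose that $\mu$ has a positive Lipschitz density on $\mathcal M$, and that each $\eta_c$ extends to $\mathbb R^M$ with bounded first and second derivatives. For a sampled dictionary, there is a constant $\Gamma$ such that for all $n$, $x\in\mathcal M$ and $s>0$,*

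$$\Pr\Big\{\max_c\eta_c(x)-\eta_{\hat y(x)}(x)>s\Big\}\le\Gamma\exp\big(-s^2n^{4/(m+4)}/\Gamma\big). \tag{III.2}$$

*The constant depends only on $\mathcal M$, $M$, $C$, $\lambda_1$, $\lambda_2$ and the bounds in the hypotheses. The expected excess risk is $O(n^{-2/(m+4)})$. For $C\ge 2$, no classifier achieves a smaller order uniformly over such models.*

**Proof:** Put $b=n^{-1/(m+4)}$, so that $nb^m=b^{-4}$. We may assume that $n$ is large.

**Step 1:** For each fixed $R$, Chernoff's bound gives $\mathcal N(Rb)\asymp b^{-4}$, except with probability $\exp(-\Omega(b^{-4}))$. Lemma 1(iii) gives first $h=O(b)$ and then $h^{-4}=O(b^{-4})$. So $h\asymp b$ and $\|z-x\|=O(b)$.

Flip the sign of the atoms near $-x$. Consider the functions $k(d)^2$ and $k(d)(d-z)/b$, multiplied by the indicator of a class. They are bounded, they vanish outside a fixed set of probability $O(b^m)$, and they are Lipschitz in the bounded parameter $(z-x,h)/b$.

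By Dudley's entropy bound and Talagrand's inequality [19], their sums over the atoms differ from their expectations by $O(tb^{-2})$, uniformly in that parameter. This holds with probability $1-O(e^{-t^2})$ for $1\le t\le b^{-2}$.

**Step 2:** We show that $\|z-x\|=O(tb^2)$. Let $T$ be the tangent space of $\mathcal M$ at $x$. Let $u$, $u_j$ and $v$ be the projections of $d-x$, $d_j-x$ and $z-x$ onto $T$. Comparison with the zero code gives $\|a\|_1\le1/(2\lambda_2)$, and we have

$$x=\rho z+\sum_j|a_j|d_j. \tag{III.3}$$

For atoms in the cap, $d_j-x-u_j=O(b^2)$. Projecting (III.3) onto the orthogonal complement of $T\oplus\mathbb Rx$ shows that $z$ has a component $O(b^2)$ there. Also $\langle z-x,x\rangle=O(b^2)$. Therefore, for $d\in\mathcal M$ within $O(b)$ of $x$,

$$k(d)=(1-\|u-v\|^2/h^2)_+ +O(b^2). \tag{III.4}$$

The main term is symmetric about $v$, and the density of each class is Lipschitz in the coordinate $u$. With Step 1, this gives

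$$\sum_{j\in c}k(d_j)(u_j-v)=O(nb^{m+2})+O(tb^{-1})=O(tb^{-2}).$$

For an active class, $\sum_{j\in c}k(d_j)\ge V_c\asymp b^{-4}$, and $|a_j|$ is proportional to $k(d_j)$. Hence $\sum_j|a_j|(u_j-v)=O(tb^2)$. Projecting (III.3) onto $T$ yields $(\rho+\|a\|_1)v=O(tb^2)$.

**Step 3:** Expand $\eta_c$ to first order at $x$ and use the symmetry in (III.4) again:

$$\int k^2(\eta_c-\eta_c(x))\,d\mu=O\big(b^m(b^2+\|v\|)\big).$$

Since $S=n\int k^2d\mu\asymp b^{-4}$, we obtain $V_c/S=\eta_c(x)+O(tb^2)$ for all $c$. Every active class therefore has a posterior within $O(tb^2)$ of the largest one. This proves (III.2), and integration gives the risk bound.

The lower bound is the usual Assouad construction [20]. Take two classes and uniform $\mu$. Let $\eta_1-\frac12$ consist of $\asymp b^{-m}$ disjoint antipodal pairs of smooth bumps, with radius $b$, height $\epsilon b^2$ and independent random signs. Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(\epsilon^2nb^{m+4})=O(\epsilon^2)$. On each bump, any classifier thus misses the Bayes class with probability bounded below. Its expected excess risk is $\Omega(b^2)$. $\square$

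### C. Learned Dictionaries

Now let $m=M-1$. Let $\sigma$ be half the surface measure, so that a small antipodal pair of caps has the volume of one cap. Assume that class $c$ has prior $\pi_c>0$ and a continuous even density $p_c$ with respect to $\sigma$. Put

$$\alpha=\frac{m+2}{m+4},\qquad Z_c=\int p_c^\alpha\,d\sigma,\qquad q_c=\frac{p_c^\alpha}{Z_c},\qquad b=K^{-1/(m+4)}.$$

Let $\kappa_i=\int_{\mathbb R^m}(1-\|u\|^2)_+^i\,du$ for $i=1,2$, and define

$$L_0=\lambda_2-\frac{\lambda_2^2}{2},\qquad r_0^{m+4}=\frac{4\lambda_1^2}{\lambda_2^2\kappa_2},\qquad\gamma=\frac{\lambda_2(1-\lambda_2)r_0^2}{2}.$$

**Definition 1:** *An anchor of class $c$ is a point where $p_c$ is positive and all other class densities vanish.*

This is the separability condition of nonnegative matrix factorization [21]. Away from their anchors, the classes may overlap arbitrarily.

**Theorem 3:** *Let $K\to\infty$ with $N\ge K^2$, and let $(D,A_1,\dots,A_C)$ minimize $\sum_cE_c$ to within $o(b^2)$. Assume either that training is tied, or that it is free and every class has an anchor. Then, almost surely and after relabeling the groups:*

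*(i) $E_c=L_0+(\gamma Z_c+o(1))b^2$;*

*(ii) $\|A_{c,[c]}\|_F\big/\sum_g\|A_{c,[g]}\|_F\to1$;*

*(iii) the symmetrized empirical distribution of the atoms of group $c$ converges weakly to $q_c\sigma$;*

*(iv) with the weights*

$$\omega_c^{-2}=\pi_c^\alpha\,(E_c-L_0)/b^2,$$

*the probability that the code (II.1) of a new signal is nonzero and uses only Bayes classes tends to one. In particular, the error probability tends to the Bayes risk.*

By (ii), the relabeling can be read from the training codes. We first compute the optimal value, and then show that attaining it forces the atoms to be locally uniform.

For $t\in[0,\infty)^C$, put

$$H_x(\nu)=\langle x,\nu\rangle-\tfrac12\|\nu\|^2-\tfrac12\sum_gt_gF_g(\nu).$$

Fenchel duality gives

$$G(x):=\max_\nu H_x(\nu)=\min_a\Big\{\tfrac12\|x-Da\|^2+\lambda_2\|a\|_1+\sum_g\frac{\|a_g\|^2}{2t_g}\Big\},$$

where $t_g=0$ forces $a_g=0$. The choices $\nu=\lambda_2x$ and $a=0$ show that $L_0\le G\le\frac12$. Define

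$$\Phi_c(D,t)=\int Gp_c\,d\sigma+\frac{\lambda_1^2}{2}\sum_gt_g .$$

Because $\lambda_1s=\inf_{t>0}\big(s^2/(2t)+\lambda_1^2t/2\big)$, minimizing $\Phi_c$ over $t$ gives the population version of $\min_{A_c}E_c$.

We describe the atoms near $x$ by the rescaled measures

$$\xi_g^x=b^4\sum_{j\in g}\sum_\pm\delta_{(\pm d_j-x)/b}.$$

Their convergence is always tested against continuous functions of compact support. We write $\mathrm{Leb}$ for Lebesgue measure on $x^\perp\cong\mathbb R^m$.

**Optimal value property.**

**Lemma 3:** *(i) There are $D$ and $t^1,\dots,t^C$, with $t^c$ supported on group $c$, such that $\Phi_c(D,t^c)\le L_0+(\gamma Z_c+o(1))b^2$ for all $c$.*

*(ii) Fix $c$. There is a sequence $\delta_K\to0$ with the following property. Let $\nu_x$ have center $x$ and radius $br_0(p_c(x)+\delta_K)^{-1/(m+4)}$, and put $\Delta(x)=b^{-2}(G(x)-H_x(\nu_x))\ge0$. Uniformly over $D$ and $t=O(b^2)$,*

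$$\Phi_c(D,t)\ge L_0+b^2\Big(\gamma Z_c+\int\Delta\,p_c\,d\sigma-o(1)\Big).$$

**Proof:** Fix $\delta>0$. Put $\tilde p=p_c+\delta$, $\tilde Z=\int\tilde p^\alpha d\sigma$, $\tilde q=\tilde p^\alpha/\tilde Z$ and $r=r_0\tilde p^{-1/(m+4)}$.

**Step 1:** Since $Kb^m\to\infty$, we can cut the sphere modulo sign into cells of diameter $o(b)$ whose $\tilde q$-masses are much larger than $1/K$. Give each cell its share of the $K$ atoms of group $c$, up to rounding. Then $\xi_c^x\to\tilde q(x)\mathrm{Leb}$, uniformly in $x$.

To code $x$, take $k$ with center $x$ and radius $br(x)$, and flip the atoms near $-x$. Set $a_j=(1-\lambda_2)w_j$, where $w_j=k(d_j)/\sum_{i\in c}k(d_i)$. With $\bar d=\sum_jw_jd_j$, the fidelity and $l_1$ terms add up to

$$L_0+\frac{\lambda_2(1-\lambda_2)}2\sum_jw_j\|d_j-x\|^2+\frac{(1-\lambda_2)^2}{2}\|x-\bar d\|^2 .$$

Local uniformity gives $\|x-\bar d\|=o(b)$, together with

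$$\sum_jw_j\|d_j-x\|^2\sim\Big(1-\frac{\kappa_2}{\kappa_1}\Big)b^2r^2,\qquad\sum_jw_j^2\sim\frac{\kappa_2b^4}{\kappa_1^2\,\tilde q\,r^m}.$$

We have $\int p_cr^2d\sigma\le r_0^2\tilde Z$ and $\int p_c/(\tilde qr^m)\,d\sigma\le r_0^{-m}\tilde Z^2$. Up to $o(b^2)$, the fidelity and $l_1$ terms therefore average at most $L_0+(1-\kappa_2/\kappa_1)\gamma\tilde Zb^2$. Likewise, the group term $\lambda_1(\int\|a\|^2p_c\,d\sigma)^{1/2}$ is at most $(\kappa_2/\kappa_1)\gamma\tilde Zb^2$. Letting $\delta\to0$ slowly proves (i).

**Step 2:** Let $\nu_x$ have center $x$ and radius $br(x)$. By (III.1) and uniform continuity, every unit vector $d$ satisfies

$$\int(|\langle d,\nu_x\rangle|-\lambda_2)_+^2\,p_c(x)\,d\sigma(x)\le\big(\tfrac14\lambda_2^2\kappa_2r_0^{m+4}+o(1)\big)b^{m+4}=\frac{\lambda_1^2+o(1)}K .$$

Hence $\int F_g(\nu_x)p_c\,d\sigma\le\lambda_1^2+o(1)$, wherever the atoms are. Moreover,

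$$\langle x,\nu_x\rangle-\tfrac12\|\nu_x\|^2=L_0+\tfrac12\lambda_2(1-\lambda_2)b^2r^2+O(b^4).$$

Insert $G=H_x(\nu_x)+b^2\Delta$ into $\Phi_c$. The terms linear in $t$ contribute at least $-o(b^2)$. Finally, $\int p_cr^2d\sigma\to r_0^2Z_c$ as $\delta\to0$. Letting $\delta=\delta_K\to0$ slowly proves (ii). $\square$

**Local uniformity property.** Put $\beta=2(1-\lambda_2)/(\lambda_2\kappa_1r_0^{m+2})$.

**Lemma 4:** *Suppose that $\Phi_c(D,t)\le L_0+(\gamma Z_c+o(1))b^2$, and let $s=t/b^2$. Every subsequence has a further subsequence along which $s$ converges, $\lim\sum_gs_g\le\beta Z_c$, and*

$$\sum_gs_g\xi_g^x\to\beta\,p_c(x)^\alpha\,\mathrm{Leb}$$

*for almost every $x$ with $p_c(x)>0$.*

**Proof:**

**Step 1:** Since $G\ge L_0$, the vector $s$ is bounded, and we may assume that it converges. Lemma 3(ii) gives $\int\Delta p_c\,d\sigma\to0$. By Fubini's theorem, along a subsequence,

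$$b^{-m}\int_{B(x,Rb)}\Delta\,d\sigma\to0\quad\text{for all }R \tag{III.5}$$

at almost every $x$ with $p_c(x)>0$. Fix such an $x$ and put $r=r_0p_c(x)^{-1/(m+4)}$.

Near $x$, the bound $G\ge L_0$ gives $\frac12\sum_gs_gF_g(\nu_{x'})\le\Delta(x')+O(1)$. Integrating over $x'\in B(x,Rb)$ shows that the measures $\sum_gs_g\xi_g^x$ are locally bounded. Let $\xi$ be any limit point. It is supported on $x^\perp$.

**Step 2:** Suppose that $(x'-x)/b\to u$. Let $\nu$ have center $z$ and radius $h$, with $(z-x')/b\to v$ and $h/b\to\ell>0$. By (III.1), $b^{-2}(H_{x'}(\nu)-L_0)$ converges, locally uniformly in these parameters, to

$$\Lambda_u(v,\ell)=\frac{\lambda_2(1-\lambda_2)}2\ell^2-\frac{\lambda_2}2\|v\|^2-\frac{\lambda_2^2}8\int(\ell^2-\|w-u-v\|^2)_+^2\,d\xi(w).$$

By (III.5) and continuity, $(0,r)$ maximizes $\Lambda_u$ for every $u$. Let $f_i(w)=(r^2-\|w\|^2)_+^i$. Differentiating in $\ell^2$ and in $v$ gives

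$$f_1*\xi=\frac{2(1-\lambda_2)}{\lambda_2},\qquad\nabla(f_2*\xi)=0. \tag{III.6}$$

**Step 3:** We argue as in the two-radius theorems of integral geometry [22]. The first equation bounds the mass of all balls of radius $r/2$ uniformly, so $\xi$ is tempered. Put $\zeta=\xi-\beta p_c(x)^\alpha\mathrm{Leb}$. By the choice of $\beta$, we have $f_1*\zeta=0$, and $f_2*\zeta$ is constant.

The Fourier transform of $f_i$ at frequency $y$ is a positive multiple of $J_{m/2+i}(r\|y\|)/\|y\|^{m/2+i}$. Bessel functions of consecutive orders have no common positive zero, so $\hat\zeta$ vanishes away from the origin. Since $\hat f_1(0)\ne0$, it vanishes near the origin as well. Thus $\zeta=0$, which identifies every limit point.

**Step 4:** At almost every $x$ with $p_c(x)>0$, we now have $\liminf b^{-2}(G(x)-L_0)\ge\Lambda_0(0,r)$, and

$$p_c(x)\Lambda_0(0,r)=\big(\gamma-\tfrac12\lambda_1^2\beta\big)p_c(x)^\alpha .$$

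Fatou's lemma and the hypothesis give

$$\big(\gamma-\tfrac12\lambda_1^2\beta\big)Z_c+\tfrac12\lambda_1^2\lim\sum_gs_g\le\gamma Z_c,$$

which is the remaining claim. $\square$

**Proof of Theorem 3:**

**Step 1:** Let $\hat\Phi_c$ be $\Phi_c$ with the integral replaced by the average over the training signals of class $c$. The maximizer of $H_x$ is the residual of the corresponding minimization, so it has norm at most one. For $t$ in a fixed box, $G$ is therefore a bounded, $O(K)$-Lipschitz function of the $O(K)$ parameters $(D,t)$. A net, Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,

$$\sup_{D,t}|\hat\Phi_c-\Phi_c|=O\big(\sqrt{K\log N/N}\big)=o(b^2).$$

Here we used $N\ge K^2$ and $b^2\ge K^{-2/5}$.

Put $t^c_g=\|A_{c,[g]}\|_F/(\lambda_1\sqrt N)$. Then $E_c\ge\hat\Phi_c(D,t^c)$. By Lemma 3(i),

$$\sum_cE_c\le CL_0+\Big(\gamma\sum_cZ_c+o(1)\Big)b^2.$$

Since $G\ge L_0$, this forces $t^c=O(b^2)$, and Lemma 3(ii) bounds each $E_c$ from below. Claim (i) follows, and Lemma 4 applies to each pair $(D,t^c)$.

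**Step 2:** It suffices to prove the other claims along a further subsequence of any subsequence. We may thus assume that the conclusions of Lemma 4 hold, that $t^c_g/(\beta Z_cb^2)\to W_{cg}$, and that the symmetrized distribution of group $g$ converges to some $\mu_g$.

Let $v_R$ be the volume of a ball of radius $R$ in $\mathbb R^m$. For continuous even $\phi\ge0$,

$$\int\phi(x)\,\xi_g^x(B(0,R))\,d\sigma(x)\to v_R\int\phi\,d\mu_g. \tag{III.7}$$

Fatou's lemma gives $\sum_gW_{cg}\mu_g\ge q_c\sigma$. As $\sum_gW_{cg}\le1$, the two measures are equal and $W$ is stochastic.

For tied training, $W=I$. For free training, the anchors make the $q_c$ linearly independent, so $W$ is invertible. Then $\mu_g$ has the continuous density $\sum_c(W^{-1})_{gc}q_c$. Evaluating it at the anchors shows that $W^{-1}$ is nonnegative. A stochastic matrix with a nonnegative inverse is a permutation matrix. This proves (ii) and (iii).

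**Step 3:** Relabel so that $W=I$. By (III.7), the local masses of all groups are bounded in $L^1(\sigma)$. The terms with $g\ne c$ in Lemma 4 therefore vanish in measure. Hence $\xi_c^x\to q_c(x)\mathrm{Leb}$ in measure on $\{p_c>0\}$.

By Fatou's lemma, this set accounts for all the mass in (III.7), so $\xi_c^x\to0$ in measure on $\{p_c=0\}$. Passing to a subsequence, we obtain $\xi_c^x\to q_c(x)\mathrm{Leb}$ for all $c$ and almost every $x$.

Fix such an $x$ at which some $p_c$ is positive, and code it by (II.1). By (i), $\omega_c^{-2}\to\gamma\pi_c^\alpha Z_c$. Lemma 1 gives $a\ne0$, $h\asymp b$ and $\|z-x\|=O(b)$. Therefore

$$b^4V_c/\omega_c^2=\gamma\kappa_2(h/b)^m\big(\pi_cp_c(x)\big)^\alpha+o(1).$$

Active classes maximize the left side, so eventually they maximize $\pi_cp_c(x)$. Dominated convergence proves (iv). $\square$

### D. Remark

In the subspace model of [1], let each class have a density on its own subspace. Distinct subspaces then give mutually singular classes. Theorem 1 eventually yields the correct block for almost every signal, even if the subspaces intersect or are nested. For Gaussian signals with added Gaussian noise, the normalized classes have smooth positive densities. Theorems 1 and 2 then apply, as does Theorem 3 with tied training.

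The calibration in Theorem 3 matters. With unit weights, the same proof shows that the selected class maximizes $p_c/Z_c^{1/\alpha}$. This is the Bayes rule for priors proportional to $Z_c^{-1/\alpha}$, so uncalibrated learning favors concentrated classes.

## IV. Comparison with Single-Level Penalties

**Theorem 4:** *Use a sampled dictionary, and let the remaining positive parameter depend arbitrarily on $n$.*

*(i) If $\lambda_1=0$, then for every $M\ge2$ there is a smooth model whose expected excess risk is at least $3^{-M-1}$ for all $n$.*

*(ii) If $\lambda_2=0$, then for every $\epsilon>0$ there is a two-class model in $\mathbb R^2$ with Bayes risk zero on which the error is at least $\frac12-\epsilon$, almost surely for all $n\ge2$.*

**Proof:** (i) Let $X$ be uniform and let $Y\in\{1,2\}$ be independent of $X$, with $\Pr(Y=1)=1/3$. The atoms are almost surely in general position, so the Lasso solution is unique and has at most $M$ nonzero entries [23]. Its support does not depend on the labels. With probability at least $3^{-M}$, it contains no atom of class 2. The rule then returns class 1, which raises the error from $1/3$ to $2/3$.

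(ii) Divide the circle into $4L$ equal arcs with alternating labels, and let $X$ be uniform. Put $Q_c=D_cD_c^\top$. The optimality conditions are $a_c=t_cD_c^\top\nu$ with $t_c\ge0$, together with

$$x=\nu+t_1Q_1\nu+t_2Q_2\nu,\qquad\nu^\top Q_c\nu\le\lambda_1^2,$$

where equality holds whenever $t_c>0$. In particular, $\|a_c\|=\lambda_1t_c$.

The residual $\nu$ is unique, and $Q_1-Q_2$ is almost surely invertible. If both constraints are tight, then $Q_1\nu$ and $Q_2\nu$ are linearly independent, since otherwise they would be equal. So $(t_1,t_2)$ is unique.

The decision region $\{x:t_1\ge t_2\}$ thus belongs to one fixed semialgebraic family with parameters $(Q_1,Q_2,\lambda_1)$. Such a family has a uniformly bounded number of connected components. Hence $\hat y$ is constant on each of at most $\Gamma$ arcs, for an absolute constant $\Gamma$. On any arc, the masses of the two classes differ by at most $1/(4L)$. The error is at least $\frac12-\Gamma/(8L)$, and we take $L$ large. $\square$

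## V. Conclusion

The two levels of the hierarchical penalty have separate statistical roles. The $l_1$ term confines the code to a small cap. The group term spreads it over many atoms and turns group selection into a vote. Together they give a universally consistent classifier, which is rate optimal on smooth manifolds. This establishes the advantage over $l_1$ coding anticipated in [1] for sampled dictionaries, and it answers the questions on noise and locality in the limit of many atoms. For continuous class densities, consistency survives collaborative learning.

All results are for fixed ambient dimension. Theorem 3 concerns near-global minimizers of (II.2). We have not shown that alternating minimization finds them, and we have not treated the single-task learning objective or the row-sparse component of [1].
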